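# PIVOT SIGNS OF UNIFORMLY FACTORIZABLE MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real symmetric matrix is called *$\kappa$-factorizable* if every eigenvalue of every principal submatrix has magnitude between $1$ and $\kappa$. This is a quantitative form of the requirement that an $LDL^T$ factorization exist in every pivot order. Suitably scaled quasidefinite matrices have this property, and their pivot signs do not depend on the order. We ask how much of that behavior the property itself forces.

For $\kappa<3$, it forces quasidefiniteness. For every $\kappa$, the number of negative eigenvalues of a principal submatrix is a polynomial of degree at most $\kappa^2$ in the indicator vector of its index set. Each monomial is supported on a connected set of diameter at most $5\kappa$ in a graph of bounded degree. Both bounds are optimal up to constant factors. Consequently, in any dimension, the sign of a pivot depends on the positions of at most $\exp(O(\kappa\log\kappa))$ other indices, and there are examples in which it depends on $\exp(\Omega(\sqrt\kappa))$. Nevertheless, for some absolute constant $\kappa_0$, it is NP-hard to distinguish $\kappa_0$-factorizable matrices from matrices with a singular principal submatrix.

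**Key words.** quasidefinite matrices, matrix factorization, inertia, principal minors

**AMS subject classifications.** primary 15A23; secondary 15A18, 65F05, 68Q17

## 1. Introduction.

Let $K$ be a real symmetric matrix of order $N$, and let $K_S$ denote its principal submatrix on the index set $S$. Given $\kappa\ge1$, we say that $K$ is *$\kappa$-factorizable* if

$$1\le|\lambda|\le\kappa\quad\text{for every eigenvalue $\lambda$ of every }K_S. \tag{1.1}$$

Vanderbei [13] calls $K$ *strongly factorizable* if it is nonsingular and each of its symmetric permutations has a factorization $LDL^T$, with $L$ unit lower triangular and $D$ diagonal. This amounts to the nonsingularity of every $K_S$. Condition (1.1) measures the margin by which this holds. It keeps every pivot at least $1$ in magnitude and every reduced matrix at most $\kappa+\kappa^2$ in norm, whatever the order. (Norms are spectral norms unless marked otherwise.)

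The basic examples are the *quasidefinite* matrices of [13]. We use this term for any symmetric permutation of

$$K=\begin{bmatrix}-E&A^T\\A&F\end{bmatrix},$$

where $E$ and $F$ are positive definite and either may be empty. Scale $K$ so that the eigenvalues of $E$ and $F$ are at least $1$, and put $J=\operatorname{diag}(-I,I)$. Then $\|x\|\,\|K_Sx\|\ge x^TJ_SK_Sx\ge\|x\|^2$, so (1.1) holds with $\kappa=\|K\|$.

Quasidefinite matrices have a second useful feature: in every order, the pivot at index $i$ has the sign of $K_{ii}$. The signs in $D$ are thus known before the factorization begins. Our question is whether the first feature forces the second. *If a matrix can be factored safely in every order, how much can its pivot signs depend on the order?*

Strong factorizability alone says little about this, since a generic symmetric matrix has that property. With a margin, the situation is very different. We show that the pivot signs of a $\kappa$-factorizable matrix are those of a quasidefinite matrix, corrected by local terms. Each term involves at most $\kappa^2$ indices, and these are close together in the graph of the large entries of $K$. The dimension plays no role, and $K$ need not be sparse.

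Earlier work has taken other directions. Gill, Saunders, and Shinnerl [6] analyze stability under the assumption of quasidefiniteness. Rozložník, Okulicka-Dłużewska, and Smoktunowicz [12] bound the conditioning of the factor for one given order, using the principal submatrices at which the pivot sign changes. Boege, Selover, and Zubkov [1] study the possible signs of the principal minors of a symmetric matrix, with no margin imposed. In graph theory, cographs have no adjacency eigenvalue in $(-1,0)$ [10]. Since this class is hereditary, $I+2A$ satisfies (1.1), with $\kappa$ equal to its norm, whenever $A$ is the adjacency matrix of a cograph. We know of no earlier structure theorem for general matrices satisfying (1.1).

Two borrowed ideas enter the main proof. One is the signed hypercube matrix and dimension count from Huang's proof of the sensitivity conjecture [8]. The other is a finite-dimensional form of the cutting and pasting used for relative indices [7]. The resulting length scale is the one familiar from decay estimates for inverses of band matrices [4].

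We begin with the cases in which the converse of Vanderbei's theorem holds exactly.

THEOREM 1.1. *Suppose that $K$ is $\kappa$-factorizable but not quasidefinite. Then there is a set $T$ with $2\le|T|\le(\kappa+1)/2$ such that $K_T$ is indefinite, has diagonal entries of one sign, and has an off-diagonal entry of magnitude at least $2$.*

*In particular, every $\kappa$-factorizable matrix with $\kappa<3$ is quasidefinite. For any $\kappa$, the indices of a $\kappa$-factorizable matrix can be partitioned into at most $(\kappa^2+3)/4$ sets on each of which it is quasidefinite.*

*Proof.* After replacing $K$ by $-K$ if necessary, the submatrix on the indices with $K_{ii}>0$ is not positive definite. Let $T$ be a minimal set of such indices for which $K_T$ is not positive definite, and put $m=|T|\ge2$. There is a unit vector $v$ with $K_Tv=-\lambda v$ and $\lambda\ge1$.

For $i\in T$, let $w=v-v_ie_i$. By minimality and (1.1), $w^TK_Tw\ge\|w\|^2=1-v_i^2$. Expanding the left side gives

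$$(\lambda+K_{ii})v_i^2\ge(\lambda+1)(1-v_i^2). \tag{1.2}$$

The spectral decomposition of $K_T$ gives $\lambda+K_{ii}\le(\lambda+\kappa)(1-v_i^2)$. In particular $v_i^2<1$, and (1.2) yields

$$v_i^2\ge\frac{\lambda+1}{\lambda+\kappa}\ge\frac2{\kappa+1}.$$

Summing over $i$ proves the bound on $m$.

The left side of (1.2) equals $-v_i\sum_{j\ne i}K_{ij}v_j$. Let $\mu$ be the largest off-diagonal magnitude in $K_T$. Summing (1.2) over $i$, we obtain

$$2(m-1)\le\mu\sum_{i\ne j}|v_iv_j|\le\mu(m-1),$$

so $\mu\ge2$.

Finally, each row of $K$ has at most $(\kappa^2-1)/4$ off-diagonal entries of magnitude at least $2$. Color the graph of these entries greedily. By the first assertion, $K$ is quasidefinite on each color class. □

The matrix $(2m-1)I-2\cdot\mathbf 1\mathbf 1^T$ of order $m\ge2$, where $\mathbf 1$ is the vector of ones, attains both bounds in the first assertion, with $\kappa=2m-1$. The existence of a partition of bounded size also follows from the much deeper paving theorem [9].

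The main theorem is proved in §2 and applied to static pivot orders in §3. Section 4 gives examples that limit how far the bounds can be improved, and §5 treats recognition.

## 2. The main result.

Let $K$ be strongly factorizable, and let $\nu(S)$ be the number of negative eigenvalues of $K_S$, with $\nu(\emptyset)=0$. Like any set function, $\nu$ has a unique expansion

$$\nu(S)=\sum_{T\subseteq S}c_T,\qquad c_T=\sum_{S\subseteq T}(-1)^{|T\setminus S|}\nu(S). \tag{2.1}$$

Equivalently, $\nu$ is the multilinear polynomial $\sum_Tc_T\prod_{i\in T}s_i$ in the indicator vector $s$ of $S$. We call $T$ an *interaction* if $|T|\ge2$ and $c_T\ne0$.

If exactly the indices in $S$ precede $i$, the pivot at $i$ is $\det K_{S\cup\{i\}}/\det K_S$. By Sylvester's law of inertia,

$$\nu(S\cup\{i\})-\nu(S)=\sum_{T\subseteq S}c_{T\cup\{i\}} \tag{2.2}$$

equals $1$ if this pivot is negative and $0$ if it is positive. The term with $T=\emptyset$ records the sign of $K_{ii}$, and the other terms come from interactions.

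There are no interactions precisely when $\nu(S)$ always counts the negative diagonal entries of $K_S$. Apply this to the set of positive diagonal entries and to its complement, and recall that principal submatrices of a quasidefinite matrix are quasidefinite. It follows that *$K$ has no interactions if and only if it is quasidefinite*.

*Example* 1. The matrix

$$\begin{bmatrix}1&2\\2&1\end{bmatrix} \tag{2.3}$$

is $3$-factorizable, and $\nu=s_1s_2$. Whichever index comes second receives the negative pivot.

*Example* 2. The matrix

$$\begin{bmatrix}1&2&\sqrt2\\2&1&-\sqrt2\\\sqrt2&-\sqrt2&-1\end{bmatrix}$$

has eigenvalues $3,1,-3$. Its principal submatrices of order two are (2.3) and two matrices with eigenvalues $\pm\sqrt3$. It is therefore also $3$-factorizable, and $\nu=s_3+s_1s_2-s_1s_2s_3$. Thus an interaction may mix the two diagonal signs, and may be larger than the sets in Theorem 1.1.

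For a $\kappa$-factorizable matrix $K$, let $G$ be the graph in which distinct indices $i,j$ are adjacent when $|K_{ij}|>1/(2\kappa^2)$. The rows of $K$ have norm at most $\kappa$, so every vertex has degree at most $4\kappa^6$.

THEOREM 2.1. *Let $K$ be $\kappa$-factorizable, of any order, and let $T$ be an interaction. Then*

(a) *$|T|\le\kappa^2$;*

(b) *the subgraph of $G$ induced on $T$ is connected and has diameter at most $5\kappa$.*

*Proof of* (a). Since $c_T$ depends only on $K_T$, we may assume that $T=\{1,\dots,n\}$ is the whole index set. Let $\Lambda$ be a Euclidean space with orthonormal basis $f_S$, $S\subseteq T$. Define

$$\gamma_jf_S=(-1)^{|\{l\in S:\ l<j\}|}f_{S\triangle\{j\}},\qquad j\in T.$$

The operators $\gamma_j$ are symmetric, have square $I$, and anticommute in pairs. On $\mathbb R^n\otimes\Lambda$, put

$$\mathcal K=K\otimes I,\qquad \Gamma=I\otimes(\gamma_1+\dots+\gamma_n).$$

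These symmetric operators commute, so $\mathcal K\Gamma$ is symmetric.

Let $V$ be the span of the vectors $e_i\otimes f_S$ with $i\in S$, and let $\Pi$ be the orthogonal projection onto $V$. The compression of $\mathcal K$ to $V$ is $\bigoplus_SK_S$. On $V$ we can write

$$\Gamma=\sqrt{n-1}\,U+W, \tag{2.4}$$

where

$$U(e_i\otimes f_S)=\frac1{\sqrt{n-1}}\,e_i\otimes\sum_{j\ne i}\gamma_jf_S,\qquad W(e_i\otimes f_S)=e_i\otimes\gamma_if_S.$$

The operator $U$ is symmetric and maps $V$ to itself, and anticommutation gives $U^2=I$. The operator $W$ is an isometry of $V$ into $V^\perp$.

Split $V$ into two parts according to the parity of $|S|$. The orthogonal map $U$ exchanges these parts, so they have equal dimension. The compressions of $\mathcal K$ to them have

$$\sum_{|S|\text{ even}}\nu(S)\qquad\text{and}\qquad\sum_{|S|\text{ odd}}\nu(S)$$

negative eigenvalues, respectively. These numbers differ because $c_T\ne0$.

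Take the negative spectral subspace of the part with the larger number, and map it by $U$ into the other part. By a dimension count, the image meets the positive spectral subspace of that part nontrivially. Hence (1.1) provides unit vectors $x,y\in V$ with

$$y=Ux,\qquad x=Uy,\qquad x^T\mathcal Kx\le-1,\qquad y^T\mathcal Ky\ge1.$$

Substituting (2.4) into the identity $y^T\mathcal K\Gamma x=x^T\mathcal K\Gamma y$ gives

$$\sqrt{n-1}\,(y^T\mathcal Ky-x^T\mathcal Kx)=x^T\mathcal KWy-y^T\mathcal KWx. \tag{2.5}$$

The left side is at least $2\sqrt{n-1}$. Since $Wy$ is a unit vector in $V^\perp$, (1.1) also gives

$$|x^T\mathcal KWy|^2\le\|\mathcal Kx\|^2-\|\Pi\mathcal Kx\|^2\le\kappa^2-1.$$

The same bound holds with $x$ and $y$ exchanged. Thus (2.5) implies $n-1\le\kappa^2-1$. □

*Proof of* (b). Round every entry of $K$ to the nearest multiple of $\kappa^{-2}$, breaking ties toward zero, and call the result $\tilde K$. Its off-diagonal nonzeros are exactly the edges of $G$. Bounding the norm by row sums, we have

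$$\|K_S-\tilde K_S\|\le\tfrac12\qquad\text{whenever }|S|\le\kappa^2. \tag{2.6}$$

By (a), this applies to every $S\subseteq T$. Each such $\tilde K_S$ therefore has $\nu(S)$ negative eigenvalues, and all its eigenvalues have magnitude between $1/2$ and $\kappa+1/2$.

Put $R=\lfloor5\kappa\rfloor+1$, so that $R>\pi(\kappa+1/2)$. Suppose that $j,k\in T$ are at distance at least $R$, possibly infinite, in the induced subgraph. For $l\in T$, let $r_l$ be the smaller of $R$ and the distance from $j$ to $l$ in that subgraph. Adjacent indices have values of $r_l$ that differ by at most one. Hence

$$\tilde K_T=B_0+B_1+B_1^T,$$

where $B_0$ contains the entries $(l,l')$ with $r_l=r_{l'}$, and $B_1$ contains those with $r_l=r_{l'}+1$. The blocks of $B_1$ occupy distinct block rows and distinct block columns, so $\|B_1\|\le\kappa+1/2$.

Let $\alpha=\pi/(2R)$. Let $Q$ be the orthogonal operator on $\mathbb R^T\otimes\mathbb R^2$ that rotates the plane $e_l\otimes\mathbb R^2$ through the angle $\alpha r_l$. Put $\mathcal M=\tilde K_T\otimes I_2$. We claim that

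$$\|Q^T\mathcal MQ-\mathcal M\|<1. \tag{2.7}$$

Over the complex numbers, one unitary change of basis in the second factor diagonalizes all the rotations and leaves $\mathcal M$ unchanged. It turns $Q$ into $Z\oplus\bar Z$, where $Z=\operatorname{diag}(\omega^{r_l})$ and $\omega=\exp(\alpha\sqrt{-1})$. Now

$$Z^*\tilde K_TZ-\tilde K_T=(\bar\omega-1)B_1+(\omega-1)B_1^T$$

has norm at most $2\alpha(\kappa+1/2)<1$, and so does its complex conjugate. This proves (2.7).

Fix $S\subseteq T\setminus\{j,k\}$. Regard $\mathbb R^T\otimes\mathbb R^2$ as two copies of $\mathbb R^T$, and consider the coordinate subspaces

$$V_0=\mathbb R^{S\cup\{j,k\}}\oplus\mathbb R^S,\qquad V_1=\mathbb R^{S\cup\{j\}}\oplus\mathbb R^{S\cup\{k\}}.$$

The rotation angle is $0$ at $j$ and $\pi/2$ at $k$, so $QV_0=V_1$. By (2.7) and Weyl's inequality, corresponding eigenvalues of the compressions of $\mathcal M$ to $V_0$ and $V_1$ differ by less than $1$. All these eigenvalues have magnitude at least $1/2$, so corresponding ones have the same sign. Therefore

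$$\nu(S\cup\{j,k\})-\nu(S\cup\{j\})-\nu(S\cup\{k\})+\nu(S)=0. \tag{2.8}$$

By (2.1), $c_T$ is an alternating sum of the left sides of (2.8) over all such $S$. Thus $c_T=0$, a contradiction. □

## 3. Application to static pivot orders.

We first relate (1.1) to the stability measure

$$\tau=\frac{\|\,|L|\,|D|\,|L^T|\,\|_\infty}{\|K\|_\infty}$$

used in [13]. The following routine estimate shows that Theorem 2.1 applies to any well-conditioned matrix for which $\tau$ is moderate in every order.

PROPOSITION 3.1. *Suppose that $K$ is strongly factorizable and that $\tau\le\tau_0$ for every symmetric permutation of $K$. Then a positive multiple of $K$ is $\kappa$-factorizable with*

$$\kappa=\tau_0\,(\|K\|_\infty\|K^{-1}\|_\infty)^2.$$

*Proof.* Given $S$, order its indices first. Write $K=CJC^T$, where $C=L|D|^{1/2}$ and $J$ is the diagonal matrix of pivot signs. Then $\|C\|^2\le\tau_0\|K\|_\infty$ and $C^{-1}=JC^TK^{-1}$. Since $C$ is lower triangular, $K_S=C_SJ_SC_S^T$, and $C_S^{-1}$ is a submatrix of $C^{-1}$. Hence

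$$\|K_S^{-1}\|\le\|C^{-1}\|^2\le\tau_0\|K\|_\infty\|K^{-1}\|^2.$$

Multiply $K$ by the right side, and use $\|\cdot\|\le\|\cdot\|_\infty$ for symmetric matrices. □

The function $\nu$ is unchanged by a nonsingular symmetric diagonal scaling. One may therefore scale $K$ to reduce $\kappa$ before applying any of these results.

Say that $j$ *influences* $i$ if, for some set $S$ containing neither index, the pivot at $i$ has opposite signs after $S$ and after $S\cup\{j\}$. By (2.2) and the uniqueness of multilinear expansions, this happens exactly when some interaction contains both $i$ and $j$.

COROLLARY 3.2. *If $K$ is $\kappa$-factorizable, each index $i$ is influenced by at most $(4\kappa^6)^{5\kappa}$ indices. In any order, the sign of the pivot at $i$ is determined by which of these indices precede $i$.*

*Proof.* By Theorem 2.1(b), these indices lie within distance $5\kappa$ of $i$ in $G$. In a graph of maximum degree at most $\Delta$, where $\Delta\ge1$, there are at most $\Delta^r$ other vertices within distance $r$ of a given one. The second assertion follows from (2.2). □

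The degree bound alone would give a weaker result. A Boolean function of degree $d$ depends on at most $d2^{d-1}$ variables [11], which here yields only $\exp(O(\kappa^2))$.

Theorem 2.1 also shows that the signs of all the principal minors have a short description, even when $K$ is dense.

COROLLARY 3.3. *If $K$ is $\kappa$-factorizable, then $\nu$ is determined by $\kappa$ and the integer matrix $\kappa^2\tilde K$, whose rows have $\ell^1$-norm at most $4\kappa^6$. The number of sign patterns of principal minors realized by $\kappa$-factorizable matrices of order $N$ is*

$$2^N\quad\text{for }1\le\kappa<3,\qquad\qquad 2^{\Theta(N\log N)}\quad\text{for each fixed }\kappa\ge3.$$

*Proof.* By Theorem 2.1(a), only the coefficients $c_T$ with $|T|\le\kappa^2$ are needed in (2.1). By (2.6), they can be computed from $\tilde K$. The integers $m_{ij}=\kappa^2\tilde K_{ij}$ satisfy $|m_{ij}|\le2\kappa^2|K_{ij}|$, so

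$$\sum_j|m_{ij}|\le\sum_jm_{ij}^2\le4\kappa^6.$$

There are at most $(2N+1)^{4\kappa^6N}$ such integer matrices, and $\det K_S$ has sign $(-1)^{\nu(S)}$. This gives the upper bound.

For $\kappa\ge3$, place copies of (2.3) on the edges of any matching, with ones on the rest of the diagonal. Distinct matchings give distinct patterns, and there are $2^{\Omega(N\log N)}$ matchings. For $\kappa<3$, Theorem 1.1 shows that the diagonal signs determine the pattern, and diagonal matrices realize all $2^N$ choices. □

Without a bound on $\kappa$ there are at least $2^{N(N-1)/2}$ patterns, since the signs of the principal minors of order two can be chosen freely.

## 4. Three examples.

The first two examples show that both bounds in Theorem 2.1 have the right order.

*A star.* Let

$$K=\begin{bmatrix}1&2\cdot\mathbf 1^T\\2\cdot\mathbf 1&I_m\end{bmatrix}.$$

A principal submatrix containing the first index and $s\ge1$ others has eigenvalues $1\pm2\sqrt s$, and its remaining eigenvalues equal $1$. Every other principal submatrix is an identity. Thus $K$ is $\kappa$-factorizable with $\kappa=1+2\sqrt m$, and

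$$\nu=s_1\Bigl(1-\prod_{j>1}(1-s_j)\Bigr).$$

The whole index set is an interaction, of size $1+(\kappa-1)^2/4$.

*A path.* Let $A$ be the adjacency matrix of a path on $N\ge2$ vertices, and put $K=I+(N+1)A$. A path on $s$ vertices has eigenvalues $2\cos(k\pi/(s+1))$, $1\le k\le s$. Exactly $\lfloor s/2\rfloor$ of these are negative, and the nonzero ones have magnitude at least

$$2\sin\frac{\pi}{2(s+1)}\ge\frac2{s+1}.$$

Hence $K$ is $\kappa$-factorizable with $\kappa=2N+3$. Moreover, $\nu(S)$ is the sum of $\lfloor s/2\rfloor$ over the lengths $s$ of the maximal runs in $S$.

Take $j$ and $k$ to be the endpoints of the path. The left side of (2.8) vanishes unless $S$ contains every interior vertex, in which case it equals

$$\lfloor N/2\rfloor-2\lfloor(N-1)/2\rfloor+\lfloor(N-2)/2\rfloor=\pm1.$$

The whole path is therefore an interaction. Its diameter in $G$ is $N-1=(\kappa-5)/2$.

*A tree.* Since every interaction has polynomial size, one might expect a polynomial bound in Corollary 3.2. This is false. The construction uses a strong coupling between siblings in a binary tree, so that each of many branches can affect the root while no two reinforce one another.

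THEOREM 4.1. *For every integer $h\ge1$, there is a $177(h+1)^2$-factorizable matrix in which one index is influenced by at least $2^h$ others.*

*Proof.* Index a symmetric matrix $M$ by the vertices of the complete binary tree of height $h$. Its diagonal entries are $1$ at the root and the leaves, and $2$ elsewhere. The entry joining a parent and a child is $-1$, the entry joining two siblings is $6$, and all other entries are zero. Row sums give $\|M\|\le11$.

Put $z_0=1/(8(h+1)^2)$. We first show that $M_S-zI$ is nonsingular for every $S$ and every $0<z\le z_0$. Eliminate from the leaves upward, treating two siblings as a block of order two when both lie in $S$. Eliminating the descendants of $v\in S$ changes only the diagonal entry at $v$ among the remaining entries. Write the new entry as $q_v$ if $v$ is the root and as $1+q_v$ otherwise.

For a leaf, $q_v=-z$. For any other vertex,

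$$q_v=\begin{cases}1-z&\text{if no child is in }S,\\[4pt]\dfrac{q_w}{1+q_w}-z&\text{if only the child $w$ is in }S,\\[10pt]1-z-\dfrac{12-p-p'}{36-pp'}&\text{if both children are in }S,\end{cases} \tag{4.1}$$

where $p$ and $p'$ are the reduced diagonal entries of the two children.

We claim that a vertex of height $t$, with leaves at height $0$, satisfies

$$-2(t+1)z\le q_v<0\qquad\text{or}\qquad t\ge1\ \text{ and }\ \frac1{2t}\le q_v\le1. \tag{4.2}$$

Either alternative implies $1/2\le1+q_v\le2$. The claim holds for leaves, and we proceed by induction on $t$.

In the first and third cases of (4.1), we have $1/2\le q_v\le1$, because the fraction in the third case lies in $(0,11/32]$ and $z\le1/32$. In the second case, suppose first that $-2tz\le q_w<0$. Then

$$0>q_v\ge q_w-2q_w^2-z\ge-2tz-8t^2z^2-z\ge-2(t+1)z.$$

If instead $q_w\ge1/(2t-2)$, then

$$1\ge q_v\ge\frac1{2t-1}-z\ge\frac1{2t}.$$

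This proves (4.2).

Every scalar pivot below the root is thus at least $1/2$, and every sibling block has determinant $pp'-36<0$. The pivot at the root, if present, is $q_v\ne0$. Hence no $M_S$ has an eigenvalue in $(0,z_0]$. It follows that

$$K=\frac2{z_0}M-I$$

satisfies (1.1) with $\kappa=177(h+1)^2$.

Now let $T$ be a path from the root to a leaf. Then $M_T$ is the Laplacian of that path. It is positive semidefinite with a simple zero eigenvalue, and its proper principal submatrices are positive definite, with eigenvalues necessarily above $z_0$. For $K$ this gives $\nu(T)=1$ and $\nu(S)=0$ for all $S\subsetneq T$. Thus $c_T=1$, and each of the $2^h$ leaves influences the root. □

## 5. Recognition and conclusions.

Quasidefiniteness can be checked with two Cholesky factorizations. In contrast, deciding whether a general square matrix has a singular principal submatrix is NP-complete [2], and the related problem of recognizing P-matrices is coNP-complete [3]. The local structure in Theorem 2.1 might suggest that symmetry and a fixed margin remove this difficulty. They do not.

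THEOREM 5.1. *There is an absolute constant $\kappa_0$ for which it is NP-hard to distinguish rational symmetric matrices that have a singular principal submatrix from those that are $\kappa_0$-factorizable.*

*Proof.* We use the following form of the PCP theorem [5]. Consider formulas in conjunctive normal form with three distinct variables in each clause and five occurrences of each variable. For some rational $\eta>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\eta$ of the clauses. By taking disjoint copies, we may assume that the number of clauses is $m=r^2$ for an integer $r$.

Use one index for each of the $3m$ occurrences of a literal. Let $M$ be block diagonal, with a block $2\cdot\mathbf 1\mathbf 1^T-I$ of order three for each clause. Let $B$ be the adjacency matrix of the graph joining complementary literals, whose degrees are at most five. Put $\epsilon=1/100$ and

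$$H=M+\epsilon B,\qquad K=\begin{bmatrix}1&\mathbf 1^T/r\\\mathbf 1/r&H\end{bmatrix},$$

and label the first index of $K$ by $0$. Then $\|K\|<7$. All eigenvalues of $M_S$ have magnitude at least $1$, so $\|H_S^{-1}\|\le2$ for every set $S$ of occurrences. The pivot at $0$ after $S$ is

$$d(S)=1-\frac1m\,\mathbf 1^TH_S^{-1}\mathbf 1.$$

If the formula is satisfiable, let $S$ contain one true literal from each clause. Then $H_S=I_m$ and $d(S)=0$, so $K_{S\cup\{0\}}$ is singular.

Suppose instead that every assignment violates at least $\eta m$ clauses. Fix $S$ and put $x=M_S^{-1}\mathbf 1$. On a clause from which $t\ge1$ literals are selected, the entries of $x$ equal $1/(2t-1)$. In particular, they lie in $[1/5,1]$, so

$$\|B_Sx\|^2\le5\cdot\mathbf 1^TB_Sx\le25\,x^TB_Sx.$$

Two applications of the resolvent identity now give

$$\mathbf 1^TH_S^{-1}\mathbf 1=\mathbf 1^Tx-\epsilon\,x^TB_Sx+\epsilon^2(B_Sx)^TH_S^{-1}(B_Sx)\le\mathbf 1^Tx-\frac\epsilon2\,x^TB_Sx. \tag{5.1}$$

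Let $a$ be the number of clauses from which $S$ does not select exactly one literal. Let $b$ be the number of complementary pairs among the literals selected from the remaining clauses. Then $\mathbf 1^Tx\le m-a/3$ and $x^TB_Sx\ge2b$.

Discard the $a$ clauses, together with one clause from each of the $b$ pairs. The selected literals that remain are consistent, so $a+b\ge\eta m$. By (5.1), $d(S)\ge\epsilon\eta$.

Finally, with $w=(1,-H_S^{-1}\mathbf 1/r)$,

$$K_{S\cup\{0\}}^{-1}=\operatorname{diag}(0,H_S^{-1})+\frac{ww^T}{d(S)},\qquad\|w\|^2\le13.$$

Every principal submatrix of $K$ therefore has an inverse of norm at most $c=2+1300/\eta$. The reduction outputs $cK$, and we take $\kappa_0=7c$. □

Unless NP equals coNP, then, no condition with efficiently verifiable certificates both implies strong factorizability and holds for all rational $\kappa_0$-factorizable matrices. Once the margin is known, Theorem 2.1 reduces every pivot sign to local information, but the margin itself is hard to certify.

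Two quantitative questions remain open. The largest possible interaction has size between $(1/4-o(1))\kappa^2$ and $\kappa^2$, and we have not determined the constant. The largest number of indices that can influence one pivot lies between $\exp(\Omega(\sqrt\kappa))$ and $\exp(O(\kappa\log\kappa))$, and we have not determined the exponent.
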